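# A short convergence proof for asynchronous hard thresholding under restricted convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous hard thresholding (AHT) is a method of Ravazzi, Fosson and Magli for sparsity constrained optimization over a network. We give a short, self-contained proof of their theorem that its iterates converge to a stationary point. As in that theorem, the local losses are bounded below, twice continuously differentiable with Lipschitz gradients, and convex on sparse coordinate subspaces, one of them strongly. The stepsize bound is unchanged, and every node updates within a bounded time. The proof rests on one remark: after a finite time, every support that occurs will occur again. This gives a geometric recursion for a Lyapunov functional, with no boundedness argument, accumulation points or invariance principle. The same proof yields a linear rate and covers connected undirected graphs that are not regular, under a degree-wise form of the stepsize bound.**

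***Index Terms*—Distributed optimization, iterative hard thresholding, sparsity constraints, linear convergence.**

## I. Introduction

In many estimation problems, the agents of a network hold separate data on a common sparse vector and must recover it by exchanging messages with their neighbors. Iterative hard thresholding (IHT) [2], [3] suits this task, since its iterates are sparse and therefore cheap to transmit. Ravazzi, Fosson and Magli [1] introduced an asynchronous version, AHT. At each step, one agent averages the estimates in its neighborhood, takes a gradient step on its own loss, and keeps the $k$ largest entries.

The main result of [1], Theorem 6 there, states that AHT converges to a stationary point. It assumes a connected regular graph, smooth losses with a restricted convexity property, a small enough stepsize, and bounded gaps between the updates of each agent. It is easy to see that a penalized cost decreases along the iterates and that the steps tend to zero. The difficulty is to deduce that the whole sequence converges, because thresholding is discontinuous and the support can change at any step.

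The aim of this paper is to make that deduction short. There are finitely many supports, so every late iterate shares its support with infinitely many later ones. All of these lie in one subspace, on which the cost is strongly convex. Hence the *entire future decrease* of the cost is controlled by the present gradient on the support. That gradient is in turn controlled by the *decrease over the last few steps*. The cost therefore converges geometrically, and the steps are summable.

Section II states the assumptions. Section III describes AHT and compares our argument with earlier ones. Section IV contains the complete proof, and Section V concludes. The Appendix treats independent random activations.

We end with some notation. The $j$-th entry of $x\in\mathbb R^n$ is $x^j$, and $\operatorname{supp}(x)=\{j:x^j\ne0\}$. A matrix $X\in\mathbb R^{n\times N}$ has columns $x_v$ and support $\operatorname{supp}(X)=\{(j,v):x_v^j\neq0\}$. We write $X|_S$ for the vector of its entries indexed by $S$. For vectors and matrices alike, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise Euclidean inner product and norm.

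## II. Sparsity constrained optimization over a network

Each agent $v\in\mathcal V=\{1,\dots,N\}$ holds a loss $f_v:\mathbb R^n\to\mathbb R$. Given $1\le k\le n$, the agents wish to minimize $\sum_v f_v$ over the closed set
$$\Sigma_k=\{x\in\mathbb R^n:|\operatorname{supp}(x)|\le k\}.$$
They communicate over an undirected graph on $\mathcal V$. As in [1], the neighborhood $\mathcal N_v$ includes $v$ itself, and $d_v=|\mathcal N_v|$.

**Assumption 1.** Each $f_v$ is bounded below and twice continuously differentiable, and $\nabla f_v$ is Lipschitz with constant $L_v$.

**Assumption 2.** There are constants $\alpha_v\ge0$, with $\alpha_{\bar v}>0$ for some $\bar v\in\mathcal V$, such that
$$h^\top\nabla^2f_v(\xi)\,h\ge\alpha_v\|h\|^2\quad\text{whenever }|\operatorname{supp}(h)\cup\operatorname{supp}(\xi)|\le k.$$

**Assumption 3.** The graph is connected.

These are Assumptions 2, 3 and 4 of [1], except that we do not require the degrees to be equal. Assumption 2 is the lower half of the stable restricted Hessian property of [5]. It does not make the losses convex on $\mathbb R^n$.

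*Example: compressed sensing.* The losses $f_v(x)=\frac12\|y_v-A_vx\|^2$ satisfy Assumption 1. They satisfy Assumption 2 if, for one agent $\bar v$, any $k$ columns of $A_{\bar v}$ are linearly independent.

## III. Asynchronous hard thresholding

### A. The algorithm

Let $\sigma_k(u)$ be the set of points of $\Sigma_k$ nearest to $u$. Every $y\in\sigma_k(u)$ satisfies
$$y^j=u^j\quad\text{for all }j\in\operatorname{supp}(y),\tag{1}$$
since otherwise replacing $y^j$ by $u^j$ would give a nearer point of $\Sigma_k$. For a matrix of estimates $X=(x_1,\dots,x_N)$, put
$$u_v(X)=\frac1{d_v}\sum_{w\in\mathcal N_v}x_w-\tau\nabla f_v(x_v).$$

> **Algorithm 1** AHT [1]
>
> Given $X(0)\in\Sigma_k^N$ and $\tau>0$, for $t=0,1,\dots$:
> 1. Select a node $v$, which is said to *update* at time $t$.
> 2. Choose any $x_v(t+1)\in\sigma_k\big(u_v(X(t))\big)$.
> 3. Keep $x_w(t+1)=x_w(t)$ for all $w\ne v$.

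**Definition 1.** A point $Z\in\Sigma_k^N$ is *$\tau$-stationary* if $z_v\in\sigma_k(u_v(Z))$ for every $v\in\mathcal V$.

Equivalently, $u_v(Z)$ agrees with $z_v$ on $\operatorname{supp}(z_v)$, and its other entries are bounded in modulus by the $k$-th largest modulus in $z_v$. This is the notion of [1, Definition 7 and Proposition 2].

### B. Selection models

**Definition 2.** The network is *uniformly persistent* if there is an integer $T\geq1$ such that any $T$ consecutive times include an update of every node.

This is the model of [1, Theorem 6]. Independent random selection is considered in Corollary 1.

### C. Relation to prior literature

The proof in [1] begins with a descent inequality and the square summability of the steps. It then shows that accumulation points are stationary, by an entrywise case analysis along subsequences. Next it proves boundedness by propagating an estimate through the graph, and finally it invokes LaSalle's invariance principle. That principle gives convergence to a set, so a further argument is needed to obtain a single limit.

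For centralized IHT with a least squares loss, Beck and Eldar [3, Theorem 3.2] give such an argument. The sequence is bounded, its accumulation points belong to a finite set, and vanishing steps cannot keep carrying it from one to another. Cartis and Thompson [4, Lemma 3.5], building on [2], instead show that each iterate is asymptotically close to the least squares solution on its support. They then separate these finitely many solutions in a similar way.

A second route uses the Kurdyka–Łojasiewicz (KL) inequality [6]. Xu and Yin [7, Theorem 2.7] develop it for block updates as in Definition 2. Li and Pong [8, Theorem 3.1] transfer the inequality to minima of finitely many functions, and Alcantara and Lee [9, Theorem 3.2] use it subspace by subspace for IHT. This route also gives linear rates. Because the inequality is local, one must first produce an accumulation point and then show that the iterates stay near it.

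Our three lemmas are versions of known estimates, and we prove each in full. Lemma 1 is the descent inequality [1, Lemma 3] with degree weights. Lemma 2 is Polyak's inequality [10] on a subspace. Lemma 3 bounds a gradient by recent steps, as in [4, Lemma 3.5] and [7, Proposition 2.6]. Deriving a geometric recursion from estimates of this kind is also classical [11].

Our contribution is to apply Lemma 2 to *the present iterate and later iterates with the same support*. We have not seen this step elsewhere. It removes the need to locate, count or separate candidate limits, as Table I shows.

**Table I. Ingredients of the convergence proofs**

| | [1] | [3] | [4] | KL route | This paper |
|---|---|---|---|---|---|
| Descent inequality | yes | yes | yes | yes | yes |
| Gradient bounded by steps | no | no | yes | yes | yes |
| Existence of an accumulation point | yes | yes | no | yes | no |
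| Analysis of candidate limits before convergence is known | yes | yes | yes | yes | no |
| Final step | invariance principle | separation | separation | local trapping and summation | geometric series |

## IV. Theoretical results

### A. Convergence of AHT

Throughout this subsection, Assumptions 1–3 hold, $\{X(t)\}$ is generated by AHT, and
$$c:=\tfrac12\big(1-\tau\max_v d_vL_v\big)>0 .$$
Define
$$F(X)=\tau\sum_{v}d_vf_v(x_v)+Q(X),\qquad Q(X)=\frac14\sum_v\sum_{w\in\mathcal N_v}\|x_v-x_w\|^2 .$$
When all degrees equal $d$, this is $\tau d$ times the functional (6) of [1]. It is bounded below, and its gradient is Lipschitz with some constant $M$. Since the graph is undirected, column $v$ of the gradient is
$$\nabla_vF(X)=\tau d_v\nabla f_v(x_v)+\sum_{w\in\mathcal N_v}(x_v-x_w)=d_v\big(x_v-u_v(X)\big).\tag{2}$$
As $Q$ is a quadratic form, Taylor's formula gives
$$F(X+H)-F(X)=\langle\nabla F(X),H\rangle+Q(H)+\frac\tau2\sum_vd_v\,h_v^\top\nabla^2f_v(\xi_v)h_v,\tag{3}$$
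where $\xi_v$ lies on the segment from $x_v$ to $x_v+h_v$. The first two lemmas bound (3) from above and from below.

**Lemma 1.** *For every $t$,*
$$F(X(t))-F(X(t+1))\ge c\,\|X(t+1)-X(t)\|^2 .$$

*Proof.* Let $v$ update at time $t$. Write $X=X(t)$ and $H=X(t+1)-X$, so that only the column $h_v$ can be nonzero. Since $x_v\in\Sigma_k$, the point $x_v+h_v$ is at least as near to $u_v(X)$ as $x_v$ is. Expanding the squared distances gives
$$\langle x_v-u_v(X),h_v\rangle\le-\tfrac12\|h_v\|^2 .$$
By (2), the first term on the right of (3) is at most $-\frac{d_v}2\|h_v\|^2$. The second equals $\frac{d_v-1}2\|h_v\|^2$, and the third is at most $\frac{\tau d_vL_v}2\|h_v\|^2$. Their sum is at most $-c\|h_v\|^2$. □

**Lemma 2.** *There is $\mu>0$ such that, whenever $X,Y\in\Sigma_k^N$ have the same support $S$,*
$$F(X)-F(Y)\le\frac1{4\mu}\big\|\nabla F(X)|_S\big\|^2 .$$

*Proof.* Take $H=Y-X$ in (3). Both $h_v$ and $\xi_v$ are supported in $\operatorname{supp}(x_v)$. By Assumption 2, the last two terms of (3) therefore sum to at least
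$$Q(H)+\tfrac\tau2\alpha_{\bar v}\|h_{\bar v}\|^2 .$$
This quadratic form is positive definite on $\mathbb R^{n\times N}$: if it vanishes, then all columns of $H$ are equal by connectivity, and $h_{\bar v}=0$. Let $\mu>0$ be its smallest eigenvalue, and put $g=\|\nabla F(X)|_S\|$. Since $H$ is supported in $S$,
$$F(X)-F(Y)\le g\|H\|-\mu\|H\|^2\le \frac{g^2}{4\mu}.\qquad\square$$

**Lemma 3.** *Let $t\ge T$, suppose that every node updates at some time in $[t-T,t)$, and let $S=\operatorname{supp}(X(t))$. Then, with $K=kN(N+MT)^2/c$,*
$$\big\|\nabla F(X(t))|_S\big\|^2\le K\big(F(X(t-T))-F(X(t))\big).$$

*Proof.* Let $\eta$ be the largest of the lengths $\|X(r+1)-X(r)\|$ for $t-T\le r<t$. By Lemma 1,
$$c\eta^2\le F(X(t-T))-F(X(t)).$$
Fix $(j,v)\in S$, and let $r\in[t-T,t)$ be the time of the last update of $v$ before $t$. Then $x_v^j(r+1)=x_v^j(t)\ne0$. By (1) and (2), the $(j,v)$ entry of $\nabla F(X(r))$ equals $d_v\big(x_v^j(r)-x_v^j(r+1)\big)$, which has modulus at most $N\eta$. Since $\|X(t)-X(r)\|\le T\eta$, the same entry of $\nabla F(X(t))$ has modulus at most $(N+MT)\eta$. Square this bound and sum over the at most $kN$ elements of $S$. □

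We can now prove the main result.

**Theorem 1 (AHT convergence).** *Let Assumptions 1–3 hold, let the network be uniformly persistent, and let $0<\tau<1/\max_v(d_vL_v)$. For any $X(0)\in\Sigma_k^N$ and any resolution of ties, the AHT sequence converges to a $\tau$-stationary point $Z$. Moreover,*
$$\|X(t)-Z\|=O(\rho^t),$$
*where $\rho\in(0,1)$ depends only on the losses, the graph, $k$, $\tau$ and $T$. The implied constant may depend on the run.*

*Proof.* 1) (Convergence) The values $F(X(t))$ are nonincreasing and bounded below, so they have a limit $F_\infty$. Put $e(t)=F(X(t))-F_\infty\ge0$.

There are finitely many possible supports. Hence there is $t_0\ge T$ such that, for each $t\ge t_0$, the support of $X(t)$ is also the support of $X(s)$ for infinitely many $s$. For these $s$, Lemmas 2 and 3 give
$$F(X(t))-F(X(s))\le C\big(e(t-T)-e(t)\big),\qquad C=\frac K{4\mu}.$$
As $s\to\infty$, the left side tends to $e(t)$. Rearranging,
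$$e(t)\le\frac{C}{1+C}\,e(t-T)\qquad\text{for all }t\ge t_0.\tag{4}$$
Thus $e(t)=O(\rho^{2t})$ with $\rho=\big(C/(1+C)\big)^{1/(2T)}$. By Lemma 1,
$$\|X(t+1)-X(t)\|\le\sqrt{e(t)/c}=O(\rho^t).$$
Summing the geometric series, $X(t)$ converges at the stated rate to some $Z$ in the closed set $\Sigma_k^N$.

2) (Stationarity) Fix $v\in\mathcal V$ and $y\in\Sigma_k$. At each of the infinitely many times $t$ when $v$ updates,
$$\|x_v(t+1)-u_v(X(t))\|\le\|y-u_v(X(t))\|.$$
In the limit, $\|z_v-u_v(Z)\|\le\|y-u_v(Z)\|$. Hence $z_v\in\sigma_k(u_v(Z))$. □

If all degrees equal $d$ and $L=\max_vL_v$, the stepsize condition reads $\tau<1/(dL)$. Theorem 1 therefore contains [1, Theorem 6] in full. It also shows that regularity of the graph is not needed for convergence, as the simulations in [1] suggested. On an irregular graph, however, the functional $F$ weights each loss by the degree of its node.

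### B. Ties and random selection

*Remark 1.* The stationarity condition is written with an equality sign in [1, Definition 7]. In case of ties it must be read as an inclusion, in agreement with [1, Proposition 2] and [3, Definition 2.3].

To see this, take $N=k=1$, $n=2$, $\tau=\frac12$ and $f_1(x)=\frac12\|x-(1,2)^\top\|^2$. Starting from $(2,0)^\top$, the iterates are $(1+2^{-t},0)^\top$. Their limit $z=(1,0)^\top$ has $u_1(z)=(1,1)^\top$. Exchanging the two coordinates gives an instance with limit $(0,1)^\top$ and the same value of $u_1$. No single choice of $\sigma_1\big((1,1)^\top\big)$ equals both limits.

An extension to random selection is indicated without proof in [1]. For independent selections, it follows from the argument above, as we show in the Appendix.

**Corollary 1.** *Let Assumptions 1–3 hold, let $0<\tau<1/\max_v(d_vL_v)$, and let $X(0)\in\Sigma_k^N$. Suppose that the updating nodes are drawn independently, node $v$ with a fixed probability $p_v>0$. Then, almost surely, AHT converges at a geometric rate to a $\tau$-stationary point.*

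## V. Concluding remarks

Under the hypotheses of [1, Theorem 6], and without regularity of the graph, the convergence of AHT follows from three elementary estimates and the recurrence of supports. The proof never needs the support to become constant. The rate is asymptotic, since we give no bound on the time $t_0$. As in [1], the limit is stationary but need not be a global minimizer.

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] C. Ravazzi, S. M. Fosson, and E. Magli, "Randomized algorithms for distributed nonlinear optimization under sparsity constraints," *IEEE Trans. Signal Process.*, vol. 64, no. 6, pp. 1420–1434, 2016.

[2] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, pp. 629–654, 2008.

[3] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: Optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, no. 3, pp. 1480–1509, 2013. arXiv:1203.4580.

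[4] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015. arXiv:1309.5406.

[5] S. Bahmani, B. Raj, and P. T. Boufounos, "Greedy sparsity-constrained optimization," *J. Mach. Learn. Res.*, vol. 14, pp. 807–841, 2013.

[6] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

[7] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, vol. 72, 2017. arXiv:1410.1386.

[8] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018. arXiv:1602.02915.

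[9] J. H. Alcantara and C.-p. Lee, "Accelerated projected gradient algorithms for sparsity constrained optimization problems," in *Proc. NeurIPS*, 2022. arXiv:2211.02271.

[10] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, pp. 864–878, 1963.

[11] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: A general approach," *Ann. Oper. Res.*, vol. 46, pp. 157–178, 1993.

## Appendix

*Proof of Corollary 1.* Set $T=N$, and call the window $[(i-1)N,iN)$ *complete* if every node updates in it. For $i=1,2,\dots$, these windows are complete independently, each with probability $p=N!\prod_vp_v>0$. By the strong law of large numbers, almost surely at least $pi/2$ of the first $i$ windows are complete for all large $i$.

Fix a run with this property. Define $e(t)$, $t_0$ and $\rho$ as in the proof of Theorem 1; these definitions do not use persistence. The derivation of (4) at a time $t\ge t_0$ requires only that every node update in $[t-N,t)$. Hence every complete window, with finitely many exceptions, multiplies $e$ by at most $\rho^{2N}$. The other windows do not increase $e$.

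It follows that $e(t)=O(\rho^{pt})$. By Lemma 1, the steps are $O(\rho^{pt/2})$, so $X(t)$ converges at this rate. Every node updates infinitely often, so part 2) of the proof of Theorem 1 shows that the limit is $\tau$-stationary. □
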